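\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\mA}{\mathcal A}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mH}{\mathcal H}
\newcommand{\mU}{\mathcal U}
\newcommand{\mX}{\mathcal X}
\newcommand{\bh}{\widehat\beta}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\Pmax}{\mathrm{Pmax}}

\title{A Short Proof of the Total Variation Bound\\ for Bayesian GAN Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The B-GAN posterior sampler of Wang and Ro\v{c}kov\'a is trained on simulations
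and then evaluated at data it has never seen. Their main theorem bounds its
expected squared total variation error at those data. We prove this bound from
first principles in three short steps. The argument needs no lower bound on the
marginal likelihood, no covering numbers and no symmetry of the network classes.
It gives explicit constants and replaces the generator approximation term by its
square. With at least two simulations, the published inequality follows exactly
as printed if $n\epsilon^2\ge1$ or if the generator term is at most $1/\sqrt2$.
In the remaining range we prove it with one coefficient doubled, and a two-point
example shows that the printed coefficient can fail there.
\end{abstract}

\noindent\textbf{Keywords:} Change of Measure, Generative Adversarial Networks,
Likelihood-free Inference, Pseudo-dimension, Total Variation

\section{B-GAN and Its Guarantee}\label{sec:intro}

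A posterior sampler learned from simulations is tuned to the average simulated
dataset. Its user needs it to work on a dataset drawn at one particular
parameter value.

Let the data $X\in\mX$, of size $n$ and possibly dependent, have law $P_\theta$
and density $p_\theta$, where $\theta\in\Theta$ has prior $\Pi$ with density
$\pi(\theta)$. Having observed $X_0\sim P_{\theta_0}$, one wishes to sample from
the posterior $\nu(X_0)$, whose density is
\[
\pi(\theta\mid X_0)=\frac{p_\theta(X_0)\pi(\theta)}{\pi(X_0)},\qquad
\pi(X)=\int p_\theta(X)\dd\Pi(\theta).
\]
\citet{WR} do this with B-GAN, a conditional generative adversarial network
fitted to simulated pairs $(X_j,\theta_j)$. Their Theorem~1 controls the error
of this sampler under $P_{\theta_0}$, and it is the subject of this note.

Their proof draws on two literatures. From posterior contraction theory it takes
a lower bound on the marginal likelihood \citep[Lemma~10]{GV}. From the theory of
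GANs it takes a four-term oracle inequality and a Rademacher complexity estimate
\citep{Liang}. The oracle inequality requires symmetric function classes and has
to be adapted to conditional generators. We know of no other proof of the
theorem. Related results concern different samplers and losses. For instance,
\citet{Zhai} and \citet{LiTang} bound Wasserstein and maximum mean discrepancy
errors averaged over simulated data, while \citet{Frazier} study neural posterior
estimation under an assumption on its local accuracy.

Our proof removes these imported results. We compare $P_{\theta_0}$ with
\emph{one} nearby $P_\theta$ at a time, so that Chebyshev's inequality suffices
and the marginal likelihood never has to be bounded. This idea is familiar from
the remote contiguity theory of \citet{Kleijn}, and a comparison of the same kind
is a hypothesis in \citet{Frazier}. We then view training as ordinary minimization
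of a perturbed objective, which takes the place of the oracle inequality. The
perturbation is controlled by counting level sets of the critics, a classical
device \citep{Vapnik,Mohri}. From the original argument we keep the use of a
critic as a stand-in for the log density ratio, which appears earlier in
\citet{Zhang} and \citet{Liang}. The individual tools are thus known. What we
add is the short route through them, a sharper bound, and a correction to one
constant.

Section~\ref{sec:setup} describes the sampler. Section~\ref{sec:theory} states
the bound and compares it with the published one, and
Section~\ref{sec:discussion} comments on its scope. All of the proof is in
Appendix~\ref{sec:proofs}.

\section{Adversarial Posterior Sampling}\label{sec:setup}

Densities are taken with respect to fixed $\sigma$-finite measures, and all
functions, suprema and minimizers are assumed measurable, as usual. We write
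$P_\theta\phi$ for $\int\phi\dd P_\theta$ and $E_X$ for expectation under the
marginal $\pi(X)$. The total variation distance between densities $p$ and $q$ is
$d_{TV}=\frac12\|p-q\|_1$.

\begin{definition}[Generator]
A generator is a map $g_\beta(Z,X)$ with values in $\Theta$. For fixed $X$ and
noise $Z\sim\pi_Z$, its output has law $\mu_\beta(X)$ and density
$\pi_\beta(\cdot\mid X)$.
\end{definition}

\begin{definition}[Critic]
Given $B>0$, a critic is a function $f:\mX\times\Theta\to[-B,B]$.
\end{definition}

Fix any class $\mG=\{g_\beta\}$ of generators and any class $\mF$ of critics. Let
$(X,\theta)$ have density $p_\theta(X)\pi(\theta)$ and let $Z\sim\pi_Z$ be
independent of this pair. The reference table consists of $T$ independent copies
$(X_j,\theta_j,Z_j)$. It is independent of $X_0$, and $\E$ denotes expectation
over it. The population and empirical objectives are
\begin{align*}
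D(\beta)&=\sup_{f\in\mF}\big|Ef(X,g_\beta(Z,X))-Ef(X,\theta)\big|,\\
\widehat D(\beta)&=\sup_{f\in\mF}\Big|\frac1T\sum_{j=1}^Tf(X_j,g_\beta(Z_j,X_j))
-\frac1T\sum_{j=1}^Tf(X_j,\theta_j)\Big|.
\end{align*}
B-GAN finds a minimizer $\bh$ of $\widehat D$ and reports $\mu_{\bh}(X_0)$. The
quantity to be bounded is
\[
\mathcal R=P_{\theta_0}\E\,d_{TV}^2\big(\nu(X_0),\mu_{\bh}(X_0)\big).
\]

\section{Theory}\label{sec:theory}

Three features of the networks enter the bound. Put
$\ell_\beta(X,\theta)=\log[\pi(\theta\mid X)/\pi_\beta(\theta\mid X)]$ and let
$\|\cdot\|_\infty$ be the supremum norm in $\theta$. The first two are the
approximation errors of the critics and of the generators,\footnote{The display
defining $\mA_1$ in \citet{WR} leaves $X$ free, and their proof takes a supremum
over it. The average used here is no larger, so our results cover that reading
too.}
\[
\mA_1=\E\inf_{f\in\mF}E_X\|\ell_{\bh}(X,\cdot)-f(X,\cdot)\|_\infty,\qquad
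\mA_2=\inf_{\beta}\big[E_X\|\ell_\beta(X,\cdot)\|_\infty\big]^{1/2}.
\]
The third is the complexity $\Pmax=\Pdim(\mF)\vee\Pdim(\mH)$, where
\[
\mH=\{(Z,X)\mapsto f(X,g_\beta(Z,X)):f\in\mF,\ g_\beta\in\mG\}.
\]
The pseudo-dimension $\Pdim(\mU)$ is the largest $m$ for which there are points
$w_i$ and levels $t_i$ such that $(\mathbf 1\{u(w_i)>t_i\})_{i\le m}$ takes all
$2^m$ values as $u$ ranges over $\mU$.

The prior is required to put mass near the truth. With
$L_\theta=\log(p_{\theta_0}/p_\theta)$, the condition is that for some
$C_2,\epsilon>0$,
\begin{equation}\label{eq:prior}
\Pi(B_n)\ge\e^{-C_2n\epsilon^2},\qquad
B_n=\big\{\theta:\ P_{\theta_0}L_\theta\le n\epsilon^2,\
\mathrm{Var}_{\theta_0}L_\theta\le n\epsilon^2\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
If \eqref{eq:prior} holds, then for all $T\ge2$ and $C>0$,
\begin{equation}\label{eq:main}
\mathcal R\le\frac1{C^2n\epsilon^2}+\frac{\e^{(1+C_2+C)n\epsilon^2}}4
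\left[2\mA_1+B\,(\mA_2^2\wedge2)+24B\sqrt{\frac{\Pmax\,\log T}{T}}\right].
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{sec:proof_main}.

\medskip
For comparison, Theorem~1 of \citet{WR} asserts under \eqref{eq:prior}, for
$T\ge\Pmax$ and an unspecified constant $\widetilde C$, that
\begin{equation}\label{eq:WR}
\mathcal R\le\frac1{C^2n\epsilon^2}+\frac{\e^{(1+C_2+C)n\epsilon^2}}4
\left[2\mA_1+\frac{B\mA_2}{\sqrt2}
+4\widetilde CB\sqrt{\frac{\Pmax\,\log T}{T}}\right].
\end{equation}

\begin{corollary}[Published Form]\label{cor:WR}
Let \eqref{eq:prior} hold, and let $T\ge2$, $C>0$ and $\widetilde C=6$. Then
\eqref{eq:WR} holds as printed if $n\epsilon^2\ge1$ or $\mA_2\le1/\sqrt2$. In all
cases it holds with $\sqrt2B\mA_2$ in place of $B\mA_2/\sqrt2$.
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{sec:proof_cor}.

\begin{remark}
The factor of two traces back to a step of the original proof that bounds
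$D(\beta)$ by $B$ times a total variation distance. Critics with values in
$[-B,B]$ require $2B$. The application to neural networks in \citet{WR} has
$\mA_2=0$, so this slip does not affect it. The next example shows that
\eqref{eq:WR} cannot be proved without some qualification.
\end{remark}

\begin{example}[Two-point Example]\label{ex:toy}
Let $\mX$ be a single point, $\Theta=\{0,1\}$ and $\Pi(\{1\})=1/4$. The posterior
is then the prior and $B_n=\Theta$, so \eqref{eq:prior} always holds. Choose
$C_2=1$ and $n\epsilon^2=C^{-3/2}$. As $C\to\infty$, the first term of
\eqref{eq:WR} tends to $0$ and the exponential tends to $1$. Let
$g_\beta=\mathbf 1\{Z\le\beta\}$ with $Z$ uniform on $[0,1]$.

(a) \emph{The coefficient of $\mA_2$.} Take $\mG=\{g_{3/4}\}$, $B=\log3$, and let
$\mF$ consist of all critics. Since $\ell_{3/4}=\pm\log3$, we have $\mA_1=0$ and
$\mA_2=\sqrt{\log3}$. Also $\Pmax=2$ and $\mathcal R=1/4$. As $T\to\infty$ and
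then $C\to\infty$, the right side of \eqref{eq:WR} tends to
$(\log3)^{3/2}/(4\sqrt2)<0.21$, whatever the constant $\widetilde C$. Hence
\eqref{eq:WR} fails. Defining $d_{TV}$ without the factor $\frac12$ would only
enlarge the left side.

(b) \emph{The case $T=1$.} Take $\mG=\{g_{1/4},g_{3/4}\}$ and
$\mF=\{0,\ell_{3/4}\}$. Then $\mA_1=\mA_2=0$ and $\Pmax=1$, so the right side of
\eqref{eq:WR} tends to $0$ as $C\to\infty$. But $\bh=3/4$ on the event
$\{\theta_1=1,\ 1/4<Z_1\le3/4\}$, which has probability $1/8$. Thus
$\mathcal R\ge1/32$.
\end{example}

\section{Discussion}\label{sec:discussion}

The frequentist content of the B-GAN bound is one application of Chebyshev's
inequality. That step applies to every loss with values in $[0,1]$, so it also
converts average-case guarantees for other posterior samplers into guarantees
under $P_{\theta_0}$. The rest of the proof concerns simulated data only. It
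treats $\bh$ as an exact minimizer, as the original theorem does. If
$\widehat D(\bh)$ is only within $\delta$ of the minimum, the same proof adds
$\delta$ inside the bracket of \eqref{eq:main}.

\appendix
\section{Proofs from Section~\ref{sec:theory}}\label{sec:proofs}

Write $s=n\epsilon^2$, $k=\Pmax$ and
$\phi(X)=\E\,d_{TV}^2(\nu(X),\mu_{\bh}(X))\in[0,1]$, so that
$\mathcal R=P_{\theta_0}\phi$. We may assume $k<\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

\paragraph{Step 1: From observed to simulated data.}
Let $\theta\in B_n$. By Chebyshev's inequality, the event $\{L_\theta>(1+C)s\}$
has $P_{\theta_0}$-probability at most $1/(C^2s)$. Off this event,
$p_{\theta_0}\le\e^{(1+C)s}p_\theta$. Hence
\begin{equation}\label{eq:one}
\mathcal R\le\frac1{C^2s}+\e^{(1+C)s}P_\theta\phi .
\end{equation}
Average over $\theta\in B_n$ with respect to $\Pi$. Since
$\int P_\theta\phi\dd\Pi(\theta)=E_X\phi$, condition \eqref{eq:prior} gives
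\begin{equation}\label{eq:step1}
\mathcal R\le\frac1{C^2s}+\e^{(1+C_2+C)s}E_X\phi .
\end{equation}

\paragraph{Step 2: From total variation to the objective.}
Fix $X$ and $\beta$. Write $p=\pi(\cdot\mid X)$, $q=\pi_\beta(\cdot\mid X)$,
$\ell=\log(p/q)$ and $r=(p+q)/2$, and let integrals over $\theta$ run over
$\{r>0\}$. There $|p-q|=2r\tanh(|\ell|/2)\le r|\ell|$. As $\int r=1$, this and
the Cauchy--Schwarz inequality give\footnote{The middle integral is twice the
triangular discrimination, a standard intermediary in such comparisons
\citep{Topsoe}.}
\[
\|p-q\|_1\le\|\ell\|_\infty\wedge2,\qquad
\|p-q\|_1^2\le\int\frac{(p-q)^2}{r}\le\int\ell\,(p-q).
\]
Now $D(\beta)=\sup_{f\in\mF}|E_X\int f\,(p-q)|$. The first inequality therefore
yields
\begin{equation}\label{eq:best}
\inf_\beta D(\beta)\le B\,(\mA_2^2\wedge2).
\end{equation}
In the second, write $\ell=f+(\ell-f)$ for $f\in\mF$ to get
$E_X\|p-q\|_1^2\le D(\beta)+2E_X\|\ell-f\|_\infty$. Set $\beta=\bh$, minimize
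over $f$ and apply $\E$:
\begin{equation}\label{eq:step2}
4E_X\phi\le\E D(\bh)+2\mA_1 .
\end{equation}

\paragraph{Step 3: The cost of a finite table.}
By \eqref{eq:step1}--\eqref{eq:step2}, it remains to show that
\begin{equation}\label{eq:step3}
\E D(\bh)\le\inf_\beta D(\beta)+24B\sqrt{k\log T/T}.
\end{equation}
If $k=0$, then $\mF$ and $\mH$ are singletons and $D$ is constant, so let
$k\ge1$. For a class $\mU$ and iid variables $W_j$, put
$\Delta(\mU)=\sup_{u\in\mU}|T^{-1}\sum_ju(W_j)-Eu(W_1)|$. We use
$W_j=(X_j,\theta_j)$ for $\mF$ and $W_j=(Z_j,X_j)$ for $\mH$. Then
$|\widehat D-D|\le\Delta(\mF)+\Delta(\mH)$ for every $\beta$, and since $\bh$
minimizes $\widehat D$,
\begin{equation}\label{eq:erm}
D(\bh)\le\inf_\beta D(\beta)+2\Delta(\mF)+2\Delta(\mH).
\end{equation}

Let $\mU$ be $\mF$ or $\mH$. Put $u_t=\mathbf 1\{u>t\}$ and
$\mU_t=\{u_t:u\in\mU\}$. From $u=-B+\int_{-B}^Bu_t\dd t$ we get
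\begin{equation}\label{eq:layers}
\E\Delta(\mU)\le\int_{-B}^B\E\Delta(\mU_t)\dd t .
\end{equation}
The integrand is handled by the counting argument of \citet{VC}, in the form of
\citet{Massart}, which we write out. Take an independent copy $(W_j')$ of $(W_j)$
and independent fair signs $\sigma_j$. By Jensen's inequality and the symmetry
between $W_j$ and $W_j'$,
\[
T\,\E\Delta(\mU_t)\le
E\max_{u\in\mU}\Big|\sum_{j=1}^T\sigma_j\big[u_t(W_j)-u_t(W_j')\big]\Big|.
\]
By the definition of $\Pdim$, the sets $\{u>t\}$ shatter no $k+1$ points. Given
both samples, the vector of brackets thus takes at most $N=(2T+1)^k$ values, all
in $[-1,1]^T$.\footnote{This is the lemma of \citet{Sauer} and \citet{Shelah}: a
family of subsets of an $m$-point set that shatters no $k+1$ points has at most
$(m+1)^k$ members. It is clear for $m=0$ or $k=0$. Otherwise delete a point $w$.
The size of the family is the number of its traces on the other points, plus the
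number of members $A\not\ni w$ for which $A\cup\{w\}$ is also a member. The
latter sets shatter no $k$ points. Induction gives the bound
$m^k+m^{k-1}\le(m+1)^k$.} Bounding a maximum of exponentials by their sum, we see
that for any $\lambda>0$ the expectation over the signs is at most
\[
\frac1\lambda\log\big[2N(\cosh\lambda)^T\big]
\le\frac{\log(2N)}\lambda+\frac{\lambda T}2 .
\]
The best $\lambda$ makes this $\sqrt{2T\log(2N)}$. As $2N\le(4T+2)^k\le T^{4k}$
for $T\ge2$, we obtain $\E\Delta(\mU_t)\le3\sqrt{k\log T/T}$. Substituting in
\eqref{eq:layers} and then in \eqref{eq:erm} proves \eqref{eq:step3}, and with it
the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:WR}}\label{sec:proof_cor}

We always have $\mA_2^2\wedge2\le\sqrt2\mA_2$, and $\mA_2^2\le\mA_2/\sqrt2$ when
$\mA_2\le1/\sqrt2$. This settles every claim except the one for $s\ge1$. For
that, it is enough to gain a factor $\frac12$ in the last term of \eqref{eq:one},
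since the factor carries over to the whole bracket in \eqref{eq:main}.

Put $\tau=Cs+1/C\ge2\sqrt s\ge2$. From $(1-y/\tau)^2\ge0$ and $2w\le\e^w$, every
real $y$ satisfies
\[
1-y^2/\tau^2\le2(\tau-y)/\tau\le\tfrac12\e^{\tau-y}.
\]
For $\theta\in B_n$ take $y=L_\theta-P_{\theta_0}L_\theta+1/C$, the shift used in
Cantelli's inequality. Then
\[
\frac{P_{\theta_0}y^2}{\tau^2}\le\frac{s+C^{-2}}{\tau^2}=\frac1{1+C^2s},\qquad
\e^{\tau-y}\le\e^{(1+C)s}\frac{p_\theta}{p_{\theta_0}}.
\]
Integrating $\phi\le y^2/\tau^2+\frac12\e^{\tau-y}\phi$ under $P_{\theta_0}$
gives $\mathcal R\le1/(C^2s)+\frac12\e^{(1+C)s}P_\theta\phi$, as required. \qed

\end{document}
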